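# Adding a Controller to a Random Walk: The Biased Random Walk Conjecture and Its Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A member with little influence can still change where a group spends its time. A basic model of this is the ε-biased random walk, in which a controller chooses the next step with probability ε. Azar, Broder, Karlin, Linial and Phillips conjectured in 1992 that the controller can raise the stationary probability of any vertex of any graph from $p$ to $p^{1-\varepsilon}$. Haslegrave, Sauerwald and Sylvester showed that a correction is needed, conjectured $p^{1-\varepsilon+o(1)}$, and proved this for restricted classes of graphs.

In this work we treat the walk as a team whose dynamics are linear in its members' capabilities, and we prove the conjecture for every reversible Markov chain. The controller always achieves $2^{-\varepsilon}p^{1-\varepsilon}$, and this constant is optimal. The original conjecture holds as stated whenever $p^{1-\varepsilon}\le 1/11$. We then determine the exact worst-case exponent, which is smaller than conjectured: at $\varepsilon=1/4$ it is $1/3$. Finally, we show that controlled hitting times are linear in the number of vertices on all graphs when $\varepsilon>3-2\sqrt2$, and that this threshold cannot be lowered.

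## 1 Introduction

Consider a tourist who wanders through a city and takes a random street at every junction. Now and then a friend telephones and names the street to take. The friend wants the tourist to pass a particular café as often as possible. How much can a few calls achieve?

Azar et al. (1996) formalised this as the *ε-biased random walk*. At each step, with probability $1-\varepsilon$ the walk moves to a uniformly random neighbour, and with probability $\varepsilon$ a controller picks the neighbour. On graphs of bounded degree, they showed that a stationary probability $p$ can be raised to $p^{1-c\varepsilon}$, where $c$ depends on the degree. They conjectured that $p^{1-\varepsilon}$ is achievable on every graph.

That statement needs a correction, since no vertex of a loopless graph can be occupied more than half of the time. Haslegrave et al. (2022) proposed the following version.

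**Conjecture (Azar et al., amended by Haslegrave et al.).** *In any graph, a controller can raise the stationary probability of any vertex from $p$ to $p^{1-\varepsilon+\delta}$, where $\delta\to0$ as $p\to0$.*

They confirmed it under subpolynomial bounds on the mixing time or the maximum degree. To our knowledge the general case has remained open. Three features make it difficult:

- **P1:** Degrees are unbounded, so estimates that lose a function of the degree at each step fail.
- **P2:** Mixing can be slow, so boosting the chance of a visit at one chosen time says little about the long run.
- **P3:** The controlled walk need not be reversible, and its stationary law has no convenient formula.

We state the problem in the team model of Mahajan et al. (2022). There, the transition kernel is an average of the members' kernels, weighted by their influence. Their population increase bound limits how far the optimal value can move when a new member joins. The biased walk is what results when a controller of weight $\varepsilon$ joins a random walker. The conjecture therefore asks the reverse question: how much *must* the value rise?

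Linearity splits the Bellman equation of the enlarged team into a term for the original team and a term for the newcomer. We can then average it against the dynamics of the *original* team, which are reversible. Our new step is to pass the increments of the value function through a nonlinear odd function before averaging. They still cancel, and what remains bounds a high moment of the reward. Degrees, mixing times and the controlled stationary law play no part in the argument.

## 2 Background and Formulation

### Teams with Linear Capabilities

In the model of Mahajan et al. (2022), agent $i$ has a capability vector $c_i$, which is a probability distribution over base kernels $P_1,\dots,P_d$. It also has an influence weight $a_i\ge0$, with $\sum_i a_i=1$. Under action $u$, the team moves according to

$$\sum_i a_i\sum_j c_i(j)\,P_j(y\mid x,u).$$

Only the aggregate $\sum_i a_ic_i$ matters, so agents may be merged or split freely. A newcomer of weight $\varepsilon$ scales all earlier weights by $1-\varepsilon$.

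### Biased Walks as Teams

Let the original team have an uncontrolled, irreducible kernel $P$ on a finite set $S$. We assume that $P$ is *reversible*: its stationary law $\mu$ satisfies $\mu(x)P(x,y)=\mu(y)P(y,x)$. Simple random walk on a connected graph is the main example.

Write $N(x)=\{y:P(x,y)>0\}$. A controller of weight $\varepsilon\in(0,1)$ joins and chooses $u\in N(x)$, which gives the kernel

$$P_\varepsilon(y\mid x,u)=(1-\varepsilon)P(x,y)+\varepsilon\,\mathbf 1\{y=u\}.$$

Every stationary policy $\pi$ yields an irreducible chain, with stationary law $\mu^\pi$. For a reward $R:S\to[0,\infty)$ that is not identically zero, define

$$V_\varepsilon(R)=\max_\pi\sum_x\mu^\pi(x)R(x)>0,\qquad \|R\|_r=\Big(\sum_x\mu(x)R(x)^r\Big)^{1/r}.$$

We write $V_\varepsilon(A)$ or $V_\varepsilon(v)$ when $R$ is the indicator of a set $A$ or a vertex $v$.

### Optimality Equations

We use two standard facts. First, there is a function $h:S\to\mathbb R$ such that

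$$V_\varepsilon(R)+h(x)=R(x)+(1-\varepsilon)\sum_yP(x,y)h(y)+\varepsilon\max_{y\in N(x)}h(y)\tag{1}$$

for all $x$ (Puterman, 1994, §8.4).

Second, the least expected time $\tau(x)$ to hit a state $v$ from $x$, over all history-dependent randomised policies, is finite and is attained by a stationary policy. It satisfies $\tau(v)=0$ and

$$\tau(x)=1+(1-\varepsilon)\sum_yP(x,y)\tau(y)+\varepsilon\min_{y\in N(x)}\tau(y)\qquad(x\ne v)\tag{2}$$

(Bertsekas and Tsitsiklis, 1991).

## 3 Analysis

This section states the results. **Complete proofs are in Appendix A.** We begin with the odd functions that drive the argument.

**Definition 1 (Admissible function).** A *test function* is an odd function $\varphi:\mathbb R\to\mathbb R$ that is convex on $[0,\infty)$ and satisfies $\varphi(z)=z$ on $[0,1]$. It is *ε-admissible* if

$$(1-\varepsilon)\,\frac{\varphi(M)-1}{M-1}\le\frac{\varphi(M)+\varphi(y)}{M+y}\qquad\text{for all }M>1,\ y\ge1.\tag{3}$$

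**Theorem 1 (Gain from adding a controller).** *For every ε-admissible $\varphi$,*

$$\sum_x\mu(x)\,\varphi\!\left(\frac{R(x)}{V_\varepsilon(R)}-1\right)\le0.$$

The choice $\varphi(z)=z$ says only that the newcomer does no harm. Functions that grow faster force the value to exceed the original team's average reward. Condition (3) specifies how much growth the weight $\varepsilon$ permits.

**Theorem 2 (Boosting an arbitrary reward).** *With $r=(1+\varepsilon)/(1-\varepsilon)$,*

$$V_\varepsilon(R)\ge2^{-\varepsilon}\,\|R\|_{1/(1-\varepsilon)}\qquad\text{and}\qquad V_\varepsilon(R)\ge\frac12\Big(\frac2{1+\varepsilon}\Big)^{1/r}\|R\|_r .$$

**Corollary 2.1 (The biased random walk conjecture).** *Let $A\subseteq S$ have $\mu(A)=p>0$. Then*

$$V_\varepsilon(A)\ge2^{-\varepsilon}p^{1-\varepsilon}.$$

*If $p^{1-\varepsilon}\le1/11$, then $V_\varepsilon(A)\ge p^{1-\varepsilon}$.*

The first bound proves the amended conjecture, with $\delta=\varepsilon\ln2/\ln(1/p)$. The second shows that the original conjecture can fail only when it promises a probability above $1/11$.

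The second inequality of Theorem 2 already improves on the exponent $1-\varepsilon$. We now identify the best exponent.

**Definition 2 (Boosting exponent).** For $r\ge1$, let

$$g(r)=\min_{s\ge0}\frac{1+s^r}{1+s}.$$

For $0<\varepsilon<1/2$, set $\theta(\varepsilon)=1/r$, where $r$ is the unique solution of $g(r)=1-\varepsilon$.

Let $F_\varepsilon(p)$ be the infimum of $V_\varepsilon(v)$ over simple random walks on connected simple graphs and vertices $v$ with $\mu(v)\ge p$.

**Theorem 3 (Exact worst-case boost).** *Fix $\varepsilon$ and let $p\to0$.*

1. *If $\varepsilon<1/2$, then $F_\varepsilon(p)=\Theta\big(p^{\theta(\varepsilon)}\big)$. Moreover, $V_\varepsilon(R)\ge c_\varepsilon\|R\|_{1/\theta(\varepsilon)}$ for every reversible chain and reward, where $c_\varepsilon>0$ depends only on $\varepsilon$.*
2. *If $\varepsilon=1/2$, then $F_\varepsilon(p)\sim\dfrac{\ln\ln(1/p)}{2\ln(1/p)}$.*
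3. *If $\varepsilon>1/2$, then $F_\varepsilon(p)\to1-\dfrac1{2\varepsilon}$.*

The third case is elementary and is included for completeness.

Our last result splits the controller into two agents and merges one of them with the walker. Let $T_\varepsilon(n)$ be the largest optimal expected hitting time between two vertices of a connected simple graph with at most $n$ vertices. Without a controller, this quantity is $\Theta(n^3)$ (Brightwell and Winkler, 1990).

**Theorem 4 (Worst-case hitting time).** *If $\varepsilon>3-2\sqrt2$, then $T_\varepsilon(n)=\Theta(n)$. If $0<\varepsilon\le3-2\sqrt2$, then $T_\varepsilon(n)=n^{2\theta(\varepsilon)+o(1)}$. The exponent $2\theta(\varepsilon)$ exceeds $1$ when $\varepsilon<3-2\sqrt2$.*

## 4 Examples and Discussion

### 4.1 Sharpness of the Statements

**Stars.** The centre of a star has stationary probability $1/2$ under every policy. The first bound of Corollary 2.1 is then an equality for every $\varepsilon$.

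**A short path.** An endpoint of the three-vertex path has $p=1/4$ and $V_\varepsilon=(1+\varepsilon)/4<p^{1-\varepsilon}$. The constant $1/11$ therefore cannot be raised above $1/4$.

**Directed cycles.** On a directed cycle the controller has no choice to make, so reversibility cannot be dropped.

**Layered graphs.** The matching examples for Theorem 3 consist of layers that grow geometrically away from the target, with consecutive layers completely joined. Slow growth lets the controller overcome the outward drift, while fast growth leaves few layers to cross. The minimum in Definition 2 balances these effects.

### 4.2 Comparing the Exponents

The table gives the exponent of $p$ in each guarantee. Smaller is better.

| $\varepsilon$ | Conjectured | Theorem 2 | Exact, $\theta(\varepsilon)$ |
|---|---|---|---|
| small, to first order | $1-\varepsilon$ | $1-2\varepsilon$ | $1-(3.591\ldots)\varepsilon$ |
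| $0.1$ | $0.9$ | $0.818$ | $0.683$ |
| $3-2\sqrt2$ | $0.828$ | $0.707$ | $1/2$ |
| $1/4$ | $3/4$ | $3/5$ | $1/3$ |

## 5 Related Work

**Biased random walks** were introduced by Azar et al. (1996), who also studied the controller's problem as a Markov decision process. Georgakopoulos et al. (2020) and Haslegrave et al. (2022) studied hitting times, cover times and time-dependent controllers. The latter paper is the closest to ours. It shows that a time-dependent controller can raise the probability of any finite-horizon event from $p$ to $p^{1-\varepsilon}$. The proof compares a weighted sum of a mean and a maximum with a power mean. Our Lemma 1 is a signed counterpart of that comparison, applied to increments of the value function. Reweighting edges by their distance from the target, which we use for Theorem 4, also comes from this line of work. Olesker-Taylor et al. (2024) study time-dependent controllers on expanders.

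**Tampering with random processes** is a related question in cryptography and learning. Mahloujifar et al. (2019) obtain a power-law boost of the same form for finite sequences. Their result does not concern stationary laws.

**Generalization across teams** is the subject of Mahajan et al. (2022). We take from them the linear team model, in which they also compare a team with its enlargement. Their results are upper bounds on changes in discounted value. They do not consider reversibility or guaranteed gains.

## 6 Conclusion and Future Work

We viewed the biased random walk as a team that has gained one member, and bounded that member's contribution from below. This proves the amended conjecture of Azar et al. with the optimal constant and gives the exact worst-case order of the boost for every bias. It also locates the threshold for linear hitting times. We have not determined the best constant in place of $1/11$, or whether the $o(1)$ in Theorem 4 can be removed.

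## A Proofs

### A.1 Gain from adding a controller

A test function is increasing. Since it is odd and linear on $[-1,1]$, it is convex on $[-1,\infty)$ and concave on $(-\infty,1]$.

**Lemma 1.** *Let $\varphi$ be ε-admissible, and let $Z$ be a finitely supported random variable with largest value $M$. If $t=(1-\varepsilon)\mathbb EZ+\varepsilon M$ satisfies $t\le1$, then $\mathbb E\varphi(Z)\le\varphi(t)$.*

*Proof.* Let $\lambda>0$ be the left derivative of $\varphi$ at $t$, and put $L(z)=\varphi(t)+\lambda(z-t)$. By concavity, $\varphi\le L$ on $(-\infty,1]$. In particular,

$$1\le L(1)=\varphi(t)+\lambda(1-t).\tag{4}$$

Note that $\mathbb EZ\le t$. Hence, if $\varphi\le L$ on all of $(-\infty,M]$, then

$$\mathbb E\varphi(Z)\le L(\mathbb EZ)\le L(t)=\varphi(t).$$

This settles the case $M\le1$. Suppose now that $M>1$, and put $\sigma=(\varphi(M)-1)/(M-1)$.

*Case $\sigma\le\lambda$.* For $z\in[1,M]$, convexity and (4) give $\varphi(z)\le1+\sigma(z-1)\le L(z)$. The preceding argument applies.

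*Case $\sigma>\lambda$.* Consider the line

$$L_0(z)=\varphi(M)-(1-\varepsilon)\sigma(M-z).$$

Condition (3) states exactly that $\varphi(-y)\le L_0(-y)$ for all $y\ge1$. Also $\varphi(M)=L_0(M)$, so convexity on $[-1,M]$ gives $\varphi\le L_0$ on that interval too. Since $(1-\varepsilon)(M-\mathbb EZ)=M-t$,

$$\mathbb E\varphi(Z)\le\varphi(M)-\sigma(M-t)=1-\sigma(1-t)\le1-\lambda(1-t)\le\varphi(t).$$

The last step is (4). ∎

*Proof of Theorem 1.* Write $V=V_\varepsilon(R)$ and take $h$ from (1). For each $x$, let $Z_x=(h(Y)-h(x))/V$ with $Y\sim P(x,\cdot)$. Equation (1) becomes

$$(1-\varepsilon)\mathbb EZ_x+\varepsilon\max Z_x=1-R(x)/V\le1.$$

Lemma 1 gives $\mathbb E\varphi(Z_x)\le\varphi(1-R(x)/V)$. Averaging over $\mu$,

$$\sum_{x,y}\mu(x)P(x,y)\,\varphi\!\left(\frac{h(y)-h(x)}V\right)\le-\sum_x\mu(x)\,\varphi\!\left(\frac{R(x)}V-1\right).$$

The left side is zero, because $\mu(x)P(x,y)$ is symmetric and $\varphi$ is odd. ∎

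### A.2 Boosting an arbitrary reward

*Proof of Theorem 2.* Let $r=(1+\varepsilon)/(1-\varepsilon)$, and define a test function by

$$\varphi(z)=1+\frac2{1+\varepsilon}\left[\Big(\frac{1+z}2\Big)^r-1\right]\qquad(z\ge1).$$

Its right derivative at $1$ is $1/(1-\varepsilon)>1$, so it is convex on $[0,\infty)$.

To check (3), put $a=(1+M)/2>1$ and $b=(1+y)/2\ge1$. The left side of (3) equals

$$\beta=\frac{a^r-1}{r(a-1)}=\frac1{a-1}\int_1^a\xi^{r-1}\,d\xi .$$

Since $M+y=2(a-1+b)$, we must show that

$$\beta(a-1)+\beta b\le1+\frac{(a^r-1)+(b^r-1)}{1+\varepsilon}.\tag{5}$$

Young's inequality gives $\xi^{r-1}b\le(1-1/r)\xi^r+b^r/r$. By convexity, the average of $\xi^r$ over $[1,a]$ is at most $(1+a^r)/2$. Therefore

$$\beta b\le1+\frac{1-1/r}2\,(a^r-1)+\frac{b^r-1}r .$$

Add $\beta(a-1)=(a^r-1)/r$. The coefficient of $a^r-1$ becomes $(1+1/r)/2=1/(1+\varepsilon)$. The coefficient of $b^r-1$ is $1/r\le1/(1+\varepsilon)$. This proves (5), so $\varphi$ is admissible.

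For $w\ge0$, put $\Phi(w)=(\varphi(2w-1)+1)/2$. Explicitly,

$$\Phi(w)=w\quad(w\le1),\qquad\Phi(w)=1+\frac{w^r-1}{1+\varepsilon}\quad(w\ge1).$$

With $V=V_\varepsilon(R)$, Theorem 1 states that

$$\sum_x\mu(x)\,\Phi\!\left(\frac{R(x)}{2V}\right)\le\frac12.\tag{6}$$

We have $\Phi(w)\ge w^{1/(1-\varepsilon)}$. This is clear for $w\le1$. For $w\ge1$ it is Bernoulli's inequality applied to $w^r=(w^{1/(1-\varepsilon)})^{1+\varepsilon}$. Thus (6) gives $\|R\|_{1/(1-\varepsilon)}/(2V)\le2^{-(1-\varepsilon)}$, which is the first bound.

We also have $\Phi(w)\ge w^r/(1+\varepsilon)$ for all $w\ge0$. Thus (6) gives $\|R\|_r/(2V)\le((1+\varepsilon)/2)^{1/r}$, which is the second bound. ∎

*Proof of Corollary 2.1.* The first claim is Theorem 2 with $R=\mathbf 1_A$. For the second, put $\Lambda=(1-\varepsilon)\ln(1/p)$, so that $\Lambda\ge\ln11>1+2\ln2$. The second bound of Theorem 2 gives

$$(1+\varepsilon)\ln\frac1{V_\varepsilon(A)}\le2\varepsilon\ln2+(1-\varepsilon)\ln(1+\varepsilon)+\Lambda\le\varepsilon(2\ln2+1)+\Lambda\le(1+\varepsilon)\Lambda .$$

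Hence $V_\varepsilon(A)\ge e^{-\Lambda}=p^{1-\varepsilon}$. ∎

### A.3 The boosting exponent

For $r>1$, the ratio $(1+s^r)/(1+s)$ is below $1$ exactly when $0<s<1$, so its minimum is attained there. It follows that $g$ is continuous and strictly decreasing, with $g(1)=1$. The ratio always exceeds $1/2$, and for fixed $s<1$ it tends to $1/(1+s)$ as $r\to\infty$. Hence $g(r)\to1/2$. So $\theta$ is well defined, continuous and strictly decreasing on $(0,1/2)$.

Direct minimisation gives $g(2)=2\sqrt2-2$ and $g(3)=3/4$. Thus $\theta(3-2\sqrt2)=1/2$ and $\theta(1/4)=1/3$. The first row of the table follows from

$$g(1+\eta)=1-\eta\max_{0<s<1}\frac{s\ln(1/s)}{1+s}+O(\eta^2),$$

where the maximum is $0.27846\ldots$.

**Lemma 2.** *Suppose a test function $\psi$ satisfies (3) for all $M\ge M_0>1$ and all $y\ge1$. Then there are $c>0$ and an ε-admissible $\varphi$ with $\varphi\ge c\psi$ on $[0,\infty)$.*

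*Proof.* Consider the left side of (3) minus the right side. For the identity function this difference is $-\varepsilon$. For $\psi$ it is at most $0$ when $M\ge M_0$. When $M<M_0$, convexity bounds it by $D=(\psi(M_0)-1)/(M_0-1)$. The difference is affine in the test function, so $\varphi(z)=(1-c)z+c\psi(z)$ is admissible for $c=\varepsilon/(\varepsilon+D)$. ∎

**Lemma 3.** *Let $\varepsilon<1/2$ and $r=1/\theta(\varepsilon)$. There are $c>0$ and an ε-admissible $\varphi$ with $\varphi(z)\ge cz^r$ for all $z\ge0$.*

*Proof.* Choose $r'$ with $\max(1,r-1)<r'<r$, and define a test function by $\psi(z)=(z^r+z^{r'})/2$ for $z\ge1$. For $k\in\{r,r'\}$ and $M\ge2$,

$$\frac{M^k-1}{M-1}\le M^{k-1}+2M^{k-2},\qquad\frac{M^k+y^k}{M+y}\ge g(k)\,M^{k-1}.$$

Since $g(r)=1-\varepsilon$, the left side of (3) minus the right side is at most

$$2M^{r-2}-\tfrac12\big(g(r')-g(r)\big)M^{r'-1}.$$

This is negative for large $M$, because $g(r')>g(r)$ and $r'-1>r-2$. Apply Lemma 2, noting that $\psi(z)\ge z^r/2$ for all $z\ge0$. ∎

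### A.4 Exact worst-case boost: lower bounds

**Case $\varepsilon<1/2$.** Take $\varphi$ from Lemma 3, and write $V=V_\varepsilon(R)$. Since $\varphi\ge-1$ on $[-1,0]$, Theorem 1 gives

$$c\sum_x\mu(x)\big(R(x)/V-1\big)_+^r\le1.$$

By Minkowski's inequality, $\|R\|_r\le(1+c^{-1/r})V$. Taking $R$ to be the indicator of $v$ gives $F_\varepsilon(p)=\Omega(p^{\theta(\varepsilon)})$.

**Case $\varepsilon=1/2$.** Fix $0<\alpha<1/2$, and define a test function by $\psi(z)=\max(z,z^{\alpha z})$ for $z\ge1$. Condition (3) follows from

$$\psi(M)(y-M+2)\le2(M-1)\psi(y).\tag{7}$$

We check (7) for large $M$.

- If $y\le M-2$, the left side is nonpositive.
- If $M-2<y<M$, then $\psi(M)\le(eM)^{2\alpha}\psi(y)$, since the derivative of $\alpha z\ln z$ is $\alpha\ln(ez)$. For large $M$ we have $(eM)^{2\alpha}\le M-1$, which gives (7).
- If $y\ge M\ge2$, convexity gives $\psi(y)\ge(y/M)\psi(M)$. The right side is then at least $y\psi(M)$, which is at least the left side.

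Take $\varphi\ge c\psi$ from Lemma 2. If $\mu(v)\ge p$ and $z=1/V_\varepsilon(v)-1$, Theorem 1 gives $\mu(v)\varphi(z)\le1-\mu(v)$. Hence $c\psi(z)\le1/p$, and so

$$z\le\Big(\frac1\alpha+o(1)\Big)\frac{\ln(1/p)}{\ln\ln(1/p)},$$

uniformly over graphs. Letting $\alpha\uparrow1/2$ gives the claimed lower bound.

**Case $\varepsilon>1/2$.** Let the controller always step along a shortest path to $v$, and let $\nu$ be the resulting stationary probability of $v$. Away from $v$, the distance to $v$ falls by at least $2\varepsilon-1$ in expectation. At $v$, it rises by $1$. Its mean change in stationarity is zero, so $(2\varepsilon-1)(1-\nu)\le\nu$. Hence $\nu\ge1-1/(2\varepsilon)$.

### A.5 Exact worst-case boost: matching graphs

Take layers $0,\dots,\ell$ of sizes $n_0=1,n_1,\dots,n_\ell$, and join every two vertices in consecutive layers. Let $v$ be the vertex in layer $0$. Then

$$\frac1{\mu(v)}=\frac2{n_1}\sum_{k=0}^{\ell-1}n_kn_{k+1}.\tag{8}$$

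From layer $k$, where $1\le k<\ell$, any policy moves to layer $k-1$ with probability at most

$$q_k=\varepsilon+(1-\varepsilon)\frac{n_{k-1}}{n_{k-1}+n_{k+1}}.$$

Fix a stationary policy, and let $f_k$ be the stationary probability of a step from layer $k$ to layer $k+1$. The reverse step has the same stationary probability, so $2\sum_kf_k=1$. The vertex $v$ has mass $f_0$. For $1\le k<\ell$, layer $k$ has mass $f_{k-1}+f_k$, which gives $f_{k-1}\le q_k(f_{k-1}+f_k)$. Consequently,

$$\frac1{V_\varepsilon(v)}\ge2\sum_{k=0}^{\ell-1}\prod_{j=1}^k\frac{1-q_j}{q_j}.\tag{9}$$

**Case $\varepsilon<1/2$.** Let $r=1/\theta(\varepsilon)$, and let $s\in(0,1)$ attain the minimum in Definition 2. Thus $1+s^r=(1-\varepsilon)(1+s)$. Set $n_k=\lceil s^{-rk/2}\rceil$.

If $n_{k-1}/n_{k+1}$ were exactly $s^r$, we would have

$$1-q_k=\frac{1-\varepsilon}{1+s^r}=\frac1{1+s},\qquad\text{and so}\qquad\frac{1-q_k}{q_k}=\frac1s.$$

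Rounding changes the logarithm of this last ratio by $O(s^{rk/2})$, which is summable over $k$. Writing $n$ for the number of vertices, (8) and (9) give

$$1/V_\varepsilon(v)=\Omega(s^{-\ell}),\qquad1/\mu(v)=\Theta(s^{-r\ell}),\qquad n=\Theta(s^{-r\ell/2}).\tag{10}$$

Choosing the largest $\ell$ with $\mu(v)\ge p$ yields $F_\varepsilon(p)=O(p^{1/r})$.

**Case $\varepsilon=1/2$.** Set $n_k=B^k$ with $B=\lceil\sqrt\ell\,\ln\ell\rceil$. Then $(1-q_k)/q_k\ge1-2/B^2$ and $\ell/B^2\to0$. So (9) gives $1/V_\varepsilon(v)\ge(2-o(1))\ell$, while (8) gives $\ln(1/\mu(v))\sim\ell\ln\ell$. The largest $\ell$ with $\mu(v)\ge p$ satisfies $\ell\sim\ln(1/p)/\ln\ln(1/p)$, which gives the claimed upper bound.

**Case $\varepsilon>1/2$.** Set $n_k=B^k$, and let first $B$ and then $\ell$ tend to infinity. The right side of (9) tends to

$$2\sum_{k\ge0}\Big(\frac{1-\varepsilon}\varepsilon\Big)^k=\frac{2\varepsilon}{2\varepsilon-1}.$$

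Each fixed graph satisfies $\mu(v)\ge p$ once $p$ is small enough. Together with Section A.4, this proves Theorem 3. ∎

### A.6 Worst-case hitting time

*Lower bounds.* A path gives $T_\varepsilon(n)\ge n-1$. In the graphs of (10), every stationary policy has mean return time to $v$ at least $1/V_\varepsilon(v)$. Apply this to a policy that minimises the hitting time of $v$. Some neighbour of $v$ then has optimal hitting time at least $1/V_\varepsilon(v)-1$. The sizes of these graphs grow geometrically in $\ell$, so $T_\varepsilon(n)=\Omega(n^{2\theta(\varepsilon)})$ for $\varepsilon<1/2$.

*Upper bound.* Fix $0<\varepsilon'<\min(\varepsilon,1/2)$, and put $\theta'=\theta(\varepsilon')$ and $\rho=(1-\varepsilon)/(1-\varepsilon')<1$. Constants below depend only on $\varepsilon$ and $\varepsilon'$.

**Step 1: Regroup the team.** Let $P$ be simple random walk, let $\operatorname{dist}$ be graph distance, and fix a target $v$. Give each edge the weight

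$$w(x,y)=\rho^{(\operatorname{dist}(x,v)+\operatorname{dist}(y,v))/2},$$

with $w=0$ on non-edges. Let $P'$ be the reversible walk with these weights. Weights at a common vertex differ by a factor of at most $1/\rho$, so $P'\ge\rho P$ entrywise. Thus $P'=\rho P+(1-\rho)Q$ for a stochastic matrix $Q$ supported on edges. For each neighbour $u$ of the current vertex,

$$(1-\varepsilon')P'+\varepsilon'\delta_u=(1-\varepsilon)P+(\varepsilon-\varepsilon')Q+\varepsilon'\delta_u ,$$

where $\delta_u$ denotes the move to $u$. A randomised controller of weight $\varepsilon$ on $P$ can therefore reproduce any controller of weight $\varepsilon'$ on $P'$.

**Step 2: Cross one edge.** Let $\tau$ be the optimal hitting time of $v$ for $(P',\varepsilon')$, and take $\varphi$ from Lemma 3 for $\varepsilon'$. For $x\ne v$, let $Z=\tau(x)-\tau(Y)$ with $Y\sim P'(x,\cdot)$. By (2), Lemma 1 applies with $t=1$, so

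$$\sum_yw(x,y)\,\varphi\big(\tau(x)-\tau(y)\big)\le\sum_yw(x,y).$$

Sum over $x\ne v$. On the left, the terms with $y\ne v$ cancel in pairs. With $W(v)=\sum_x\rho^{\operatorname{dist}(x,v)/2}\ge1$, we obtain

$$\rho^{1/2}\sum_{x\in N(v)}\varphi(\tau(x))\le\sum_{x,y}w(x,y)\le W(v)^2.$$

Hence the controller can reach $v$ from any neighbour in expected time $O(W(v)^{2\theta'})$.

**Step 3: Follow a shortest path.** Let $v_0,\dots,v_D$ be a shortest path from the start to the destination, and target $v_1,\dots,v_D$ in turn. For any vertex $x$, the path vertices at distance $k$ from $x$ lie within distance $2k$ of one another. There are therefore at most $2k+1$ of them, and

$$\sum_iW(v_i)\le n\sum_{k\ge0}(2k+1)\rho^{k/2}=O(n).$$

Put $\kappa=\max(1,2\theta')$. The total expected time is at most a constant times

$$\sum_iW(v_i)^{2\theta'}\le\sum_iW(v_i)^\kappa\le\Big(\sum_iW(v_i)\Big)^\kappa=O(n^\kappa).$$

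If $\varepsilon>3-2\sqrt2$, take $\varepsilon'=3-2\sqrt2$, which gives $\kappa=1$. Otherwise, let $\varepsilon'\uparrow\varepsilon$ and use the continuity of $\theta$. This proves Theorem 4. ∎
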